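\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\MLE}{\hat x_{1:n}}
\newcommand{\truth}{x^*_{1:n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}

\title{Maximum Likelihood Can Be Inconsistent for\\ Network Models on Homogeneous Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a continuous latent space network model, nodes are points of a manifold,
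and nearby points are more likely to be joined. Shalizi and Asta showed that,
for suitably bounded links, the maximum likelihood embedding is consistent in
Kullback--Leibler divergence when all isometries between finite subsets extend
to the manifold. We ask how much of this symmetry is needed. Two-point
homogeneity is enough, but ordinary homogeneity is not. We construct
homogeneous Riemannian metrics on $\R^6$, arbitrarily close to the Euclidean
one, on which the minimax risk for $n$ nodes has order
$\min\{1,(\log R_n)/n\}$. Here the link has a fixed shape, takes values in
$(1/4,3/4)$, and has connection radius $R_n\ge n$. Thus no estimator is
uniformly consistent at exponentially large radii, although in the Euclidean
metric maximum likelihood is consistent at all radii. Taking the product with
two hyperbolic planes gives a ten-dimensional homogeneous manifold which
contains \emph{every} finite metric space, to any accuracy, once a large enough
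constant is added to the distances. On that manifold, at large enough radii,
maximum likelihood reproduces the observed graph and is inconsistent at every
true configuration.
\end{abstract}

\section{Introduction}

A network on $n$ nodes supplies about $n^2/2$ binary observations. Placing its
nodes in a manifold of fixed dimension takes only $O(n)$ coordinates. It is
therefore natural to expect that a fitted embedding cannot follow the noise in
the data, at least when the manifold looks the same at every point. This paper
shows that the expectation can fail.

\citet{SA} established the uniform convergence of the normalized
log-likelihood, and so the consistency of the maximum likelihood embedding in
normalized Kullback--Leibler (KL) divergence. Their theorem puts no bound on the
latent positions, and the link between distance and edge probability may change
with $n$ almost arbitrarily. In return, the manifold must be
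\emph{$\infty$-homogeneous}, meaning that every isometry between finite subsets
extends to the whole space. This excludes product spaces such as
$\R\times\HH$, and the anisotropic Lie groups which have since been used for
networks. All of those spaces are still homogeneous in the ordinary sense. Does
the theorem survive there?

In the hierarchy of $k$-homogeneity used by Shalizi and Asta, the answer is that
$k=2$ suffices and $k=1$ does not. The positive half follows from standard
tools (Proposition~\ref{prop:two}). Our contribution is the negative half, which
we prove in two quantitative forms.

First, we give explicit homogeneous metrics on $\R^6$, arbitrarily close to the
flat one, in which balls of large radius $R$ have VC dimension at least a
constant times $\log R$ (Theorem~\ref{thm:shatter}). For a bounded link of fixed
shape and connection radius $R_n\ge n$, we find the exact orders of the uniform
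deviation of the log-likelihood and of the minimax KL risk
(Theorem~\ref{thm:rates}). Both tend to zero if and only if $\log R_n=o(n)$.

Second, we give one ten-dimensional homogeneous manifold in which the
$\binom n2$ distances among $n$ points can be prescribed separately, to any
accuracy, up to a large common additive constant
(Theorem~\ref{thm:universal}). In particular, every finite graph is a
distance-threshold graph in this manifold. For $R_n\ge n^{800n}$, maximum
likelihood there memorizes the data, whatever the true positions are
(Corollary~\ref{cor:memorize}).

The failures of consistency require very large radii. The axioms of Shalizi and
Asta allow such radii, and in Euclidean or hyperbolic space they do no harm. We
also show that they are needed. With our link, no homogeneous manifold of
polynomial volume growth produces inconsistency at a subexponential radius, and
the logarithm of the additive constant in Theorem~\ref{thm:universal} has the
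best possible order.

Earlier work is discussed in \S\ref{sec:background}. The examples and results
are stated in \S\ref{sec:results} and proved in \S\ref{sec:proofs}. The Appendix
treats two-point homogeneous spaces.

\section{Background}
\label{sec:background}

The best-known \textbf{continuous latent space} (CLS) models are the Euclidean
model of \citet{HRH} and the hyperbolic model of \citet{Krioukov}. In the latter,
the connection radius grows with the network. For hyperbolic models with bounded
distances, \citet{LXZ} obtain convergence rates for maximum likelihood while also
estimating the curvature.

Less symmetric spaces are now in use. \citet{Gu} embed graphs in products of
spaces of constant curvature, and \citet{CK} fit connectomes by likelihood in
Thurston's three-dimensional geometries. \citet{PR} observe that the extension
property assumed by Shalizi and Asta fails in Nil, Sol and
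$\widetilde{\mathrm{SL}}_2(\R)$, and study the consequences for identifying
positions. The obstruction in the present paper is of another kind. It concerns
the edge probabilities, which are always identifiable.

Without homogeneity, universal spaces are easy to come by, since each finite
configuration can be built into its own region. \citet{KT} give a geodesic space
in which every graph is a unit ball graph. \citet{LLL} embed any finite metric
space almost isometrically in a surface which depends on it. \citet{Bhusal} show
that, in dimension at least three, conformal changes can make the VC dimension
of Riemannian balls arbitrarily large. They also give nearly Euclidean norms
whose balls have infinite VC dimension; for translates of a convex body, see the
earlier work of \citet{NT}. These constructions choose a whole function, such as
a conformal factor or a norm. A left-invariant Riemannian metric is instead
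specified by finitely many numbers. For comparison, realizing all orderings of
the distances among $n$ points in Euclidean space requires dimension
proportional to $n$ \citep{BL}.

Three ideas in our proofs are classical. Averaging a sinusoidally modulated
phase produces a Bessel function, as in the dynamic localization of
\citet{DK}. Reading off the digits of a real number with a periodic function is
the usual proof that sinusoids have infinite VC dimension \citep[ch.~7]{AB}.
Placing two point sets on perpendicular arcs, to equalize the distances between
them, is a variant of Lenz's construction \citep[see][]{Erdos}. What is new is a
homogeneous metric whose distance function carries out these operations. We
know of no earlier homogeneous Riemannian manifold whose balls were shown to have
infinite VC dimension.

\section{Geometric Network Inference under Homogeneity}
\label{sec:results}

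\subsection{Setting and Conventions}

A latent space consists of a connected, complete Riemannian manifold $M$, with
distance $\dist$, and non-increasing \textbf{link functions}
$w_n:[0,\infty)\to(0,1)$. A configuration $x_{1:n}\in M^n$ determines the array
$P_{pq}(x_{1:n})=w_n(\dist(x_p,x_q))$, $p<q$. The observed graph $G$ has
independent edge indicators $G_{pq}$ with means $P^*_{pq}=P_{pq}(\truth)$.

Write $\avg$ for the average over the $\binom n2$ dyads. For an array $P$ of
probabilities, put
\[
\ell(P)=\avg\big[G_{pq}\log P_{pq}+(1-G_{pq})\log(1-P_{pq})\big],
\qquad
D(P)=\avg \KL(P^*_{pq}\,\|\,P_{pq}),
\]
where $\KL$ is the divergence between Bernoulli laws, and let
$\overline\ell(P)=\E\,\ell(P)$. We write $\ell(x_{1:n})$ for
$\ell(P(x_{1:n}))$, and similarly for $\overline\ell$ and $D$. The uniform
deviation is
\begin{equation}
\Gamma_n=\sup_{x_{1:n}}\big|\ell(x_{1:n})-\overline\ell(x_{1:n})\big|
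=\sup_{x_{1:n}}\big|\avg\,(G_{pq}-P^*_{pq})\logit P_{pq}(x_{1:n})\big|.
\label{eq:gamma}
\end{equation}
The likelihood need not attain its supremum. A \textbf{maximum likelihood (ML)
embedding} will therefore be any estimator with
$\ell(\MLE)\ge\sup_{x_{1:n}}\ell(x_{1:n})-1/n$.

\paragraph{Conventions}
Logarithms are natural, $n\ge2$, and $\HH$ is the hyperbolic plane of curvature
$-1$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only
on the manifold.

\subsection{Axioms on the generative model}

Call $M$ \textbf{$k$-homogeneous} if every isometry between subsets of at most $k$
points extends to an isometry of $M$. \textbf{Homogeneous} will mean
$1$-homogeneous. \citet{SA} obtain $\Gamma_n\to0$ in probability from four axioms:
\begin{enumerate}
\item $M$ is $k$-homogeneous for every $k$;
\item the isometry group of $M$ has finitely many components;
\item each $w_n$ is smooth and injective;
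\item $|\logit w_n(\dist(x,x'))|\le v_n$ for all $x,x'$, with $v_n=o(\sqrt n)$.
\end{enumerate}
Only the case $k=2$ of the first axiom is needed.

\begin{prop}
\label{prop:two}
Let $M$ be $2$-homogeneous, and let $|\logit w_n(\dist(x,x'))|\le v_n$ for all
$x,x'$. For every true configuration and every ML embedding,
\[
\E\,\Gamma_n\le Cv_n/\sqrt n,\qquad \E\,D(\MLE)\le 2\,\E\,\Gamma_n+1/n .
\]
\end{prop}

Our counterexamples keep axioms 2--4 and replace the first by homogeneity. They
use the link
\begin{equation}
w_n(t)=\frac14+\frac{1}{2\,(1+e^{t-R_n})},
\label{eq:link}
\end{equation}
where $R_n\ge0$ is the \textbf{connection radius}. This is a logistic link at a
fixed temperature, compressed into $(1/4,3/4)$. It satisfies axioms 3 and 4 with
$v_n=\log3$.

\subsection{Two examples}

\begin{defn}
For $0\le\eps\le1/2$, let $N_\eps$ be $\R^6$ with coordinates
$(z,u,\theta,y)\in\R\times\mathbb C\times\R\times\R^2$ and metric
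\begin{equation}
dz^2+|du|^2+\big(d\theta-\eps\re(e^{-iz}du)\big)^2+dy^{\top}A(\theta)^{-1}dy,
\label{eq:metric}
\end{equation}
where
\[
A(\theta)=\begin{pmatrix}1+\eps\cos\theta&\eps\sin\theta\\
\eps\sin\theta&1-\eps\cos\theta\end{pmatrix}.
\]
Let $M_\eps$ be the Riemannian product $N_\eps\times\HH\times\HH$.
\end{defn}

The space $N_0$ is Euclidean. As $\eps\to0$, the coefficients of
\eqref{eq:metric} converge to the Euclidean ones uniformly, as do their
derivatives of each order.

\begin{prop}
\label{prop:homog}
The manifolds $N_\eps$ and $M_\eps$ are complete and homogeneous, and their
isometry groups have finitely many components. On $N_\eps$,
\[
(1-\eps)|x-x'|\le\dist(x,x')\le(1+\eps)|x-x'|.
\]
\end{prop}

From now on, $\eps\in(0,1/2]$ is fixed. Large balls in $N_\eps$ shatter large
sets, and do so with a wide margin.

\begin{thm}
\label{thm:shatter}
Let $R$ be sufficiently large, and let $1\le k\le(\log R)/200$ be an integer.
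There are points $\mathbf a_1,\dots,\mathbf a_k$ and $\mathbf c_\sigma$,
$\sigma\subseteq\{1,\dots,k\}$, in $N_\eps$ such that
\[
\dist(\mathbf a_i,\mathbf c_\sigma)\le R-\sqrt R\quad(i\in\sigma),
\qquad
\dist(\mathbf a_i,\mathbf c_\sigma)\ge R+\sqrt R\quad(i\notin\sigma).
\]
Each of the sets $\{\mathbf a_i\}$ and $\{\mathbf c_\sigma\}$ has diameter at most
$R/2$.
\end{thm}

In $M_\eps$ we can control every dyad, and can prescribe its distance
numerically.

\begin{thm}
\label{thm:universal}
There is $m_0=m_0(\eps)\ge4$ such that the following hold for all integers
$n\ge2$ and $m\ge\max\{n,m_0\}$.
\begin{enumerate}
\item[(a)] Let $R\ge m^{800n}$. For every array $a_{pq}\in[-m,m]$ there are
$x_1,\dots,x_n\in M_\eps$ with
\begin{equation}
|\dist(x_p,x_q)-R-a_{pq}|\le 1/m\qquad(1\le p<q\le n).
\label{eq:universal}
\end{equation}
\item[(b)] Conversely, if $R$ is such that \eqref{eq:universal} can be achieved
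in $M_\eps$ for every such array, then $R\ge c\,m^{(n-1)/36}$.
\end{enumerate}
\end{thm}

Taking $a_{pq}=\pm1$ realizes any finite graph by thresholding distances. Taking
the $a_{pq}$ to be ranks realizes any strict ordering of the distances. Part (a)
also shows that the logistic model $\logit P_{pq}=R-\dist(x_p,x_q)$ on $M_\eps$,
with a free intercept $R$, is dense among all models with independent edges.

\subsection{Estimation}

On $N_0$, Proposition~\ref{prop:two} gives $\E\,\Gamma_n=O(n^{-1/2})$ for the link
\eqref{eq:link}, whatever the radius. For every $\eps>0$, the radius governs the
rates.

\begin{thm}
\label{thm:rates}
Consider $N_\eps$ with the link \eqref{eq:link} and $R_n\ge n$. Put
\[
\rho_n=\min\{1,(\log R_n)/n\}.
\]
For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(a)] For every true configuration,
$c\sqrt{\rho_n}\le\E\,\Gamma_n\le C\sqrt{\rho_n}$.
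\item[(b)] For every ML embedding,
\[
c\rho_n\le\inf_{\hat P}\sup_{\truth}\E\,D(\hat P)
\le\sup_{\truth}\E\,D(\MLE)\le C\rho_n ,
\]
where the infimum is over all estimators of the edge probabilities.
\end{enumerate}
\end{thm}

Since $\Gamma_n$ is bounded, it tends to zero in probability exactly when
$\log R_n=o(n)$. The lower bound in (b) concerns the worst configuration. On
$M_\eps$, maximum likelihood fails at all of them.

\begin{cor}
\label{cor:memorize}
Consider $M_\eps$ with the link \eqref{eq:link} and $R_n\ge n^{800n}$. For all
sufficiently large $n$, every ML embedding of every graph $G$ satisfies
\[
\avg\big|P_{pq}(\MLE)-\tfrac14-\tfrac12G_{pq}\big|\le 2/n .
\]
Moreover, $\Pr(D(\MLE)\ge1/11)\to1$, uniformly over true configurations.
\end{cor}

The last result limits what any homogeneous example can do with this link.

\begin{prop}
\label{prop:upper}
Let $M$ be homogeneous, and let $V(r)$ be the volume of a ball of radius $r$. For
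the link \eqref{eq:link}, put
\[
H_n=\log n+\log\frac{V(R_n+\log n+2)}{V(1)} .
\]
For every true configuration and every ML embedding,
$\E\,\Gamma_n\le C\sqrt{H_n/n}$ and $\E\,D(\MLE)\le CH_n/n$.
\end{prop}

If $V$ grows polynomially and $R_n\ge n$, then $H_n=O(\log R_n)$. So $N_\eps$ has
the worst rates possible among homogeneous manifolds of polynomial growth. On any
homogeneous manifold, $V$ grows at most exponentially, so $R_n=o(n)$ ensures
consistency.

\section{Proofs}
\label{sec:proofs}

The argument rests on one estimate for distances in $N_\eps$. A nearly shortest
path between distant points is almost straight in the coordinates $(z,u)$,
provided that the displacement in $y$ is small by comparison. The third term of
\eqref{eq:metric} then makes $\theta$ oscillate, with an amplitude $b$ set by the
direction of travel. The cost of moving in $y$ depends on the time average of
$e^{i\theta}$, and so on the Bessel function $J_0(b)$ (Lemma~\ref{lem:distance}).
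For directions nearly perpendicular to the $z$-axis, the phase of $J_0(b)$
contains a product $ST$, with one factor from each endpoint
(Lemma~\ref{lem:phase}). We store the desired distances in the digits of these
factors, and position the points so that the much larger Euclidean part of the
distance is the same for all the dyads concerned. The statistical results then
follow by short arguments.

\subsection{Notation and Standard Facts}

For real $s$, write $[z,u,s]$ for the point $(z,u,0,(s,0))$ of $N_\eps$. If
$v=(z,u)$, we also write $[v,s]$. We use two facts about the Bessel function
\citep[\S\S2.2, 7.21]{Watson}:
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}e^{ib\sin t}\,dt=J_0(b),\qquad
J_0(b)=\sqrt{\frac2{\pi b}}\,\Big(\cos\big(b-\tfrac\pi4\big)+O(1/b)\Big)
\quad(b\ge1).
\label{eq:bessel}
\end{equation}
Put
\[
\gamma(b)=\frac{\eps|J_0(b)|}{1+\eps|J_0(b)|},\qquad \kappa=\sqrt{2\eps/\pi}.
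\]

We also use Pinsker's inequality, $\KL(s\|t)\ge2(s-t)^2$, and the following
\emph{sign-pattern bound} \citep{Warren,PollackRoy}. If $K\ge l$, then $K$ real
polynomials of degree at most two in $l$ variables take at most $(CK/l)^l$ sign
patterns in $\{-,0,+\}^K$, where $C$ is absolute.

\subsection{Geometry of the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:homog}]
Let $O_\phi$ be the rotation of $\R^2$ through the angle $\phi$. Since
$A(\theta+\theta_0)=O_{\theta_0/2}A(\theta)O_{\theta_0/2}^\top$, the maps
\[
(z,u,\theta,y)\mapsto
\big(z+z_0,\ e^{iz_0}u+u_0,\ \theta+\theta_0,\ O_{\theta_0/2}\,y+y_0\big)
\]
preserve \eqref{eq:metric}. They form a connected Lie group acting simply
transitively. Thus $N_\eps$, and hence $M_\eps$, has a connected transitive group
of isometries, and so is complete. The full isometry group of a connected
Riemannian manifold is a Lie group with compact point stabilizers
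\citep[ch.~VI, Theorem~3.4]{KN}. Here every component meets a given stabilizer,
so there are finitely many components.

The linear map
$(\dot z,\dot u,\dot\theta)\mapsto(\dot z,\dot u,\dot\theta-\eps\re(e^{-iz}\dot u))$
is within $\eps$ of the identity in operator norm. The eigenvalues
$(1\pm\eps)^{-1/2}$ of $A^{-1/2}$ lie in $[1-\eps,1+\eps]$. Comparing lengths of
paths gives the last claim.
\end{proof}

\begin{lem}
\label{lem:distance}
Let $x=[z_0,u_0,s_0]$ and $x'=[z_1,u_1,s_1]$, with $z_0\ne z_1$. Put
\[
Z=|z_1-z_0|,\qquad U=|u_1-u_0|,\qquad Y=|s_1-s_0|,
\]
and let $b=\eps U/Z$ and $\Lambda=(1+b)(1+Y^2/Z)$. Then
\[
\dist(x,x')^2=Z^2+U^2+Y^2-Y^2\gamma(b)+O\big(\Lambda^2+(1+b)Y\big).
\]
\end{lem}

\begin{proof}
By symmetry, assume $z_1>z_0$. Let $W=u_1-u_0$. The squared distance is the
infimum of the energies of piecewise smooth paths from $x$ to $x'$, parametrized
by $[0,1]$. For such a path, set
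\[
\zeta=\dot z-Z,\qquad \xi=\dot u-W,\qquad
\eta=\dot\theta-\eps\re(e^{-iz}\dot u).
\]
Both $\zeta$ and $\xi$ integrate to zero, so the energy is
$Z^2+U^2+\mathcal E+\mathcal F$, where
\[
\mathcal E=\int_0^1(\zeta^2+|\xi|^2+\eta^2)\,dt,\qquad
\mathcal F=\int_0^1\dot y^\top A(\theta)^{-1}\dot y\,dt .
\]
We compare $\mathcal E+\mathcal F$ with
$Y^2(1-\gamma(b))=Y^2/(1+\eps|J_0(b)|)$.

\emph{Lower bound.} Divide $[0,1]$ into intervals of length $2\pi/Z$ and one
shorter remainder. Let $I$ be a full interval, with left endpoint $t_0$, and put
$e_I=\int_I(|\zeta|+|\xi|+|\eta|)\,dt$. On $I$, define
\[
\bar z(t)=z(t_0)+Z(t-t_0),\qquad
\bar\theta(t)=\theta(t_0)+\eps\int_{t_0}^t\re\big(e^{-i\bar z(s)}W\big)\,ds .
\]
Then $|z-\bar z|\le e_I$ on $I$. Also,
\[
\frac{d}{dt}(\theta-\bar\theta)
=\eta+\eps\re(e^{-iz}\xi)+\eps\re\big((e^{-iz}-e^{-i\bar z})W\big),
\]
and integrating gives $|\theta-\bar\theta|\le(1+2\pi b)e_I$ on $I$.

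The function $\bar\theta$ has the form $c_1+b\sin(Zt+c_2)$. By
\eqref{eq:bessel}, the mean of $\cos\bar\theta$ over $I$ is
$J_0(b)\cos c_1\le|J_0(b)|$. Sum over the full intervals, bound $\cos\theta$ by $1$
on the remainder, and use $\sum_Ie_I\le\sqrt{3\mathcal E}$. This yields
\[
\int_0^1\cos\theta\,dt\le|J_0(b)|+\Delta,\qquad
\Delta=\frac{2\pi}Z\Big(1+(1+2\pi b)\sqrt{3\mathcal E}\Big).
\]
With $\mathbf e=(1,0)^\top$, the Cauchy--Schwarz inequality gives
\[
Y^2=\Big(\int_0^1\mathbf e^\top\dot y\,dt\Big)^2
\le\mathcal F\int_0^1\mathbf e^\top A(\theta)\mathbf e\,dt
\le\mathcal F\,\big(1+\eps|J_0(b)|+\eps\Delta\big).
\]
Hence $\mathcal F\ge Y^2(1-\gamma(b))-Y^2\Delta$. Finally,
$Y^2\Delta\le C\Lambda(1+\sqrt{\mathcal E})\le\mathcal E+O(\Lambda^2)$, since
$\Lambda\ge1$. This proves the lower bound for every path.

\emph{Upper bound.} Let $z$ and $u$ be affine in $t$, and take
\[
\theta(t)=b\sin(Zt+z_0-\arg W)+\phi(t).
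\]
Then $\zeta=\xi=0$ and $\eta=\dot\phi$. The conditions $\theta(0)=\theta(1)=0$
prescribe $\phi(0),\phi(1)\in[-b,b]$. Choose $\phi_*\in\{0,\pi\}$ with
$e^{i\phi_*}J_0(b)=|J_0(b)|$. Let $\phi=\phi_*$ on $[\delta,1-\delta]$, where
\[
\delta=\frac{1+b}{2(1+b+Y)},
\]
and let $\phi$ be affine on the two remaining intervals. Then
\[
\mathcal E\le 2(b+\pi)^2/\delta=O\big((1+b)^2+(1+b)Y\big).
\]
By \eqref{eq:bessel}, the number $\omega=\int_0^1e^{i\theta}dt$ equals
$|J_0(b)|+O(\delta+1/Z)$.

Put $\bar A=\int_0^1A(\theta)\,dt$, and take
$\dot y=(s_1-s_0)A(\theta)\bar A^{-1}\mathbf e$. This path has the required
endpoints, and
\[
\mathcal F=Y^2\,\mathbf e^\top\bar A^{-1}\mathbf e
=Y^2\,\frac{1-\eps\re\omega}{1-\eps^2|\omega|^2}.
\]
The last fraction is Lipschitz on $|\omega|\le1$, and equals $1-\gamma(b)$ at
$\omega=|J_0(b)|$. Since $Y^2\delta\le(1+b)Y$ and $Y^2/Z\le\Lambda^2$, the upper
bound follows.
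\end{proof}

\begin{lem}
\label{lem:phase}
Let $h>0$ be sufficiently small, let $\mu\in[1/2,1]$, and put
$\nu=\sqrt{\pi/(2\eps\mu^2)}$. There is a function $\psi:[0,1/h]\to[0,\infty)$ with
\[
\psi(S)=\nu h^{12}S+O(h^{16})
\]
which has the following property. If $S,T\in[0,1/h]$ and
\begin{equation}
\Big|\,b-\frac{\eps}{h^8+\mu(\psi(S)+\psi(T))}\Big|\le h,
\label{eq:bform}
\end{equation}
then $\gamma(b)=\kappa h^4\big(|\cos(\pi ST)|+O(h)\big)$. All bounds are uniform in
$\mu,S,T$.
\end{lem}

\begin{proof}
For non-negative $s,t=O(h^{11})$, expanding a geometric series gives
\begin{equation}
\frac{\eps}{h^8+\mu(s+t)}=f(s)+f(t)+2\eps\mu^2h^{-24}st+O(h),
\label{eq:expand}
\end{equation}
where $f(s)=\eps\big(\tfrac12h^{-8}-\mu h^{-16}s+\mu^2h^{-24}s^2\big)$. On this
range, $f'(s)=-\eps\mu h^{-16}(1+O(h^3))$. We can therefore choose
$\psi(S)\ge\nu h^{12}S$, within $O(h^{16})$ of $\nu h^{12}S$, such that
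$f(\psi(S))\in\pi/8+\pi\mathbb Z$.

For $s=\psi(S)$ and $t=\psi(T)$, the product term in \eqref{eq:expand} is
$\pi ST+O(h^3)$. So \eqref{eq:bform} implies
\[
b-\pi/4\equiv\pi ST+O(h)\pmod\pi,\qquad b=\eps h^{-8}(1+O(h^3)).
\]
By \eqref{eq:bessel}, $\eps|J_0(b)|=\kappa h^4(|\cos(\pi ST)|+O(h))$. This differs
from $\gamma(b)$ by $O(h^8)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shatter}}

Apply Lemma~\ref{lem:phase} with $h=R^{-1/100}$ and $\mu=\sqrt{(1-h^{16})/2}$. The
vector $(h^8,\mu,\mu)$ has unit length. Hence Euclidean $(z,u)$-space has an
orthonormal basis $\mathbf f_0,\mathbf f_1,\mathbf f_2$ whose $z$-components are
$h^8,\mu,\mu$. Define $L>0$ by
\[
R^2=L^2\big(1+h^{38}-\kappa h^{42}/\sqrt2\big),
\]
so that $L/R\to1$. The bound on $k$ gives $4^k\le1/h$, and we may set
\[
T_\sigma=\frac12\sum_{j\in\{1,\dots,k\}\setminus\sigma}4^{-j},\qquad
s_i=\psi(4^i),\qquad t_\sigma=\psi(T_\sigma).
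\]
The points are
\[
\mathbf a_i=\big[L(\tfrac12s_i^2\,\mathbf f_0-s_i\mathbf f_1),\ 0\big],\qquad
\mathbf c_\sigma=\big[L((1-\tfrac12t_\sigma^2)\mathbf f_0+t_\sigma\mathbf f_2),\ Lh^{19}\big].
\]
Since $s_i,t_\sigma=O(h^{11})$, Proposition~\ref{prop:homog} shows that each family
has diameter $O(Lh^{11})$. This is at most $R/2$ for large $R$.

Fix $i$ and $\sigma$, and put $r=(s_i^2+t_\sigma^2)/2=O(h^{22})$. The displacement
from $\mathbf a_i$ to $\mathbf c_\sigma$ in $(z,u)$ is
$L((1-r)\mathbf f_0+s_i\mathbf f_1+t_\sigma\mathbf f_2)$. In the notation of
Lemma~\ref{lem:distance},
\[
Z^2+U^2=L^2(1+r^2),\qquad
Z=L\big(h^8+\mu(s_i+t_\sigma)+O(h^{30})\big),\qquad Y=Lh^{19}.
\]
Thus $U=L(1+O(h^{16}))$. For $S=4^i$ and $T=T_\sigma$, the left side of
\eqref{eq:bform} is then $O(h^8)$, so Lemma~\ref{lem:phase} applies. Moreover,
$\Lambda=O(Lh^{22})$ and $(1+b)Y=O(Lh^{11})$, so the error in
Lemma~\ref{lem:distance} is $O(L^2h^{44})$. The two lemmas give
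\[
\dist(\mathbf a_i,\mathbf c_\sigma)^2-R^2
=\kappa L^2h^{42}\Big(\frac1{\sqrt2}-|\cos(\pi4^iT_\sigma)|+O(h)\Big).
\]

In $4^iT_\sigma$, the terms with $j<i$ are integers, and those with $j>i$ sum to at
most $1/6$. The term with $j=i$ equals $1/2$ and is present exactly when
$i\notin\sigma$. The absolute cosine is therefore at least $\sqrt3/2$ if
$i\in\sigma$, and at most $1/2$ otherwise. So the distance lies on the required
side of $R$, by at least $cRh^{42}=cR^{0.58}$. This exceeds $\sqrt R$ for large
$R$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:universal}}

\paragraph{Part (a).}
Put
\[
Q=m^5,\qquad h=Q^{-n-2},\qquad L=R/2+m .
\]
Then $h^{-70}\le m^{700n}\le L$, and $h$ is as small as we please if $m_0$ is
large. Throughout, $p<q$, and the implicit constants depend only on $\eps$.

\emph{Step 1: encoding the array.} Let
\[
\chi_{pq}=2\log\sin\frac{\pi(q-p)}n,\qquad
\tau_{pq}=\frac{\chi_{pq}+2m-a_{pq}}{3m(q-p)^2}.
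\]
The sine is at least $2/n$, so $\chi_{pq}\in[-m,0]$ and $\tau_{pq}\in[0,1]$. Choose
digits $k_{pq}\in\{0,\dots,Q-1\}$ with $|\cos(\pi k_{pq}/Q)|=\tau_{pq}+O(1/Q)$.
For $1\le i\le n$, define
\[
X_i=Q^i+iQ^{n+1},\qquad \phi_i=\sum_{j=1}^{i-1}k_{ji}Q^{-j-1},\qquad
S_i=X_i+\phi_i .
\]
Then $0\le\phi_i<1/Q$ and $0\le S_i\le1/h$.

In the product $S_pS_q$, the terms $X_pX_q$, $X_q\phi_p$ and $pQ^{n+1}\phi_q$ are
integers, and $\phi_p\phi_q<Q^{-2}$. The remaining term is $Q^p\phi_q$. Its
summands with $j<p$ are integers, the one with $j=p$ is $k_{pq}/Q$, and the rest
add up to less than $1/Q$. Therefore
\begin{equation}
|\cos(\pi S_pS_q)|=\tau_{pq}+O(1/Q).
\label{eq:digits}
\end{equation}
We also have $S_q-S_p=(q-p)Q^{n+1}(1+O(1/Q))$.

\emph{Step 2: the factor $N_\eps$.} Apply Lemma~\ref{lem:phase} with $\mu=1/2$. Let
\[
\alpha_i=h^8+\psi(S_i),\qquad \mathbf v_i=(\cos\alpha_i,\sin\alpha_i).
\]
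Define $K$ by $K\kappa\nu^2h^{28}Q^{2n+2}=12m$. Then
$K=O(mQ^2h^{-26})=O(h^{-27})$, so $K/L=O(h^{43})$. The first component of $x_i$
will be
\[
\big[L\cos\alpha_i,\ \sqrt{L^2-KL}\,\sin\alpha_i,\ \sqrt{KL}\,\sin\alpha_i\big]\in N_\eps .
\]

For the dyad $pq$, put $\bar\alpha=(\alpha_p+\alpha_q)/2$ and
$\beta=\sin\alpha_q-\sin\alpha_p$. All the angles are $h^8+O(h^{11})$. Thus
$\beta=O(h^{11})$ and, more precisely,
\begin{equation}
\beta=\nu h^{12}(q-p)Q^{n+1}(1+O(1/Q)).
\label{eq:beta}
\end{equation}
The quantities in Lemma~\ref{lem:distance} are
\[
Z=L\beta\tan\bar\alpha,\qquad U=\beta\sqrt{L^2-KL},\qquad Y^2=KL\beta^2 ,
\]
and they satisfy $Z^2+U^2+Y^2=L^2|\mathbf v_p-\mathbf v_q|^2$ exactly. Further,
\[
b=\eps\sqrt{1-K/L}\,\cot\bar\alpha=\eps/\bar\alpha+O(h^8),
\]
so \eqref{eq:bform} holds with $S=S_p$ and $T=S_q$. By Lemma~\ref{lem:phase},
\eqref{eq:digits}, \eqref{eq:beta} and the choice of $K$,
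\[
Y^2\gamma(b)=12mL(q-p)^2\big(\tau_{pq}+O(1/Q)\big)
=4L\big(\chi_{pq}+2m-a_{pq}+O(m^{-2})\big).
\]
For the error term, $Y^2/Z=K\beta\cot\bar\alpha=O(h^{-24})$. Hence
$\Lambda^2=O(h^{-64})$, while $(1+b)Y=O(h^{-11}\sqrt L)$. Both are $O(hL)$. The
squared distance in the first factor is therefore
\begin{equation}
L^2|\mathbf v_p-\mathbf v_q|^2-4L\big(\chi_{pq}+2m-a_{pq}+O(m^{-2})\big).
\label{eq:first}
\end{equation}

\emph{Step 3: the hyperbolic factors.} Give $x_i$ the polar coordinates
$(L\cos\alpha_i,2\pi i/n)$ in the first copy of $\HH$, and
$(L\sin\alpha_i,2\pi i/n)$ in the second. In either copy, let $r,r'$ be the radial
coordinates of nodes $p,q$, and let $d$ be their distance. The hyperbolic law of
cosines reads
\[
\cosh d=e^{\chi_{pq}}\cosh(r+r')+(1-e^{\chi_{pq}})\cosh(r-r').
\]
Since $r,r'\ge1/h$ and $e^{-\chi_{pq}}\le n^2\le1/h$, it follows that
$d=r+r'+\chi_{pq}+O(h)$. The two coordinates of $\mathbf v_p+\mathbf v_q$ sum to
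$2+O(h^8)$. So the two squared hyperbolic distances add up to
\begin{equation}
L^2|\mathbf v_p+\mathbf v_q|^2+4L\chi_{pq}+O(hL).
\label{eq:second}
\end{equation}

Add \eqref{eq:first} and \eqref{eq:second}. The $\mathbf v_i$ are unit vectors, so
the parallelogram law gives
\[
\dist(x_p,x_q)^2=4L^2+4L\big(a_{pq}-2m+O(m^{-2})\big).
\]
Taking square roots,
\[
\dist(x_p,x_q)=2L+a_{pq}-2m+O(m^{-2}+m^2/L)=R+a_{pq}+O(m^{-2}).
\]
The error is at most $1/m$ if $m_0$ is large enough.

\paragraph{Part (b).}
The array $a_{pq}\equiv-m$ shows that $R\ge m-1$. Thus $n\le2R$, and all distances
in a configuration satisfying \eqref{eq:universal} are at most $3R$.

To each such configuration we attach a finite record. Use an isometry to move the
$N_\eps$-component of $x_1$ to the origin. Round all the $N_\eps$-components to a
fixed $(1/20)$-net of the ball of radius $3R$; by Proposition~\ref{prop:homog},
this net needs at most $(CR)^6$ points. Also record $\lfloor10d\rfloor$ for each
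distance $d$ in each hyperbolic factor.

In the hyperboloid model, $\cosh d$ is a bilinear function of two vectors in
$\R^3$. The record for one hyperbolic factor is therefore determined by the signs
of $O(n^2R)$ quadratic polynomials in $3n$ variables. By the sign-pattern bound,
the total number of records is at most $(CR)^{6n}(CnR)^{6n}\le(C'R)^{18n}$.

If two configurations have the same record, their corresponding distances differ
by at most $4/20+1/10+1/10<1/2$. If they realize distinct arrays with entries in
$\{1,\dots,m\}$, some distance differs by at least $1-2/m\ge1/2$. Hence
$m^{n(n-1)/2}\le(C'R)^{18n}$, which is the claim. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:upper}}

This is a standard covering argument. The link \eqref{eq:link} is $1$-Lipschitz,
and for $s\ge0$,
\begin{equation}
|w_n(t)-\tfrac34|\le e^{-s}\ \text{ if }t\le R_n-s,\qquad
|w_n(t)-\tfrac14|\le e^{-s}\ \text{ if }t\ge R_n+s .
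\label{eq:tails}
\end{equation}
Fix a maximal $(1/n)$-separated set $\mathcal S\subset M$ and a point
$o\in\mathcal S$. Given a configuration, join nodes at distance at most
$r=R_n+\log n$, and choose a rooted spanning tree in each component. There are at
most $n^n$ possible rooted forests. Move each component by an isometry taking its
root to $o$, and round its points to $\mathcal S$. Given the rounded position of
its parent, a node has at most $V(r+2)/V(1/(2n))$ possible rounded positions.

Define an array by applying $w_n$ to the rounded distances within components, and
using $1/4$ between components. By \eqref{eq:tails}, it is within $2/n$ of
$P(x_{1:n})$ in every entry. Since $V(1/(2n))\ge cn^{-\dim M}$, the set
$\mathcal P$ of these arrays satisfies $\log|\mathcal P|\le CnH_n$.

On arrays with entries in $[1/4,3/4]$, the functions $\ell,\overline\ell,D$ are
Lipschitz for the maximum norm, with an absolute constant. Hoeffding's inequality
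and a union bound over $\mathcal P$ give
\[
\E\,\Gamma_n\le C\sqrt{\log(2|\mathcal P|)}/n+C/n\le C'\sqrt{H_n/n}.
\]

For $s,t\in[1/4,3/4]$, both $\KL(s\|t)$ and $1-\sqrt{st}-\sqrt{(1-s)(1-t)}$ are
within constant factors of $(s-t)^2$. By independence of the edges, there is thus
an absolute $c_0>0$ such that, for each $P\in\mathcal P$,
\[
\E\exp\Big\{\tbinom n2\Big(\tfrac12\big(\ell(P)-\ell(P^*)\big)+c_0D(P)\Big)\Big\}\le1 .
\]
Let $\tilde P\in\mathcal P$ be the approximation to $P(\MLE)$. Summing over
$\mathcal P$ and applying Jensen's inequality,
\[
\E\Big[\tfrac12\big(\ell(\tilde P)-\ell(P^*)\big)+c_0D(\tilde P)\Big]
\le\tbinom n2^{-1}\log|\mathcal P| .
\]
Since $\ell(\tilde P)\ge\ell(P^*)-C/n$ and $D(\MLE)\le D(\tilde P)+C/n$, we obtain
$\E\,D(\MLE)\le CH_n/n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:rates}}

On $N_\eps$ we have $V(r)\le Cr^6$. The upper bounds follow from
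Proposition~\ref{prop:upper} and the boundedness of $\Gamma_n$ and $D(\MLE)$.

For the lower bounds, use Theorem~\ref{thm:shatter} with $R=R_n$ and
\[
k=\big\lfloor\min\{n/2,(\log R_n)/200\}\big\rfloor .
\]
For large $n$, we have $k\ge1$ and $k/n\ge c\rho_n$. Suppose that every node is
placed at some $\mathbf a_i$ or some $\mathbf c_\sigma$. Define the \emph{ideal
array} $P^0$ to be $1/4$ on dyads located at $\mathbf a_i,\mathbf c_\sigma$ with
$i\notin\sigma$, and $3/4$ on all other dyads. By \eqref{eq:tails}, the actual edge
probabilities are within $e^{-\sqrt n}$ of $P^0$.

\paragraph{Part (a).}
Fix any true configuration. Choose disjoint blocks of nodes $B_1,\dots,B_k$, each
of size $j=\lfloor n/(2k)\rfloor\ge n/(4k)$, and let $B$ be their union. For each
of the at least $n/2$ nodes $q\notin B$, put
\[
W_{iq}=\sum_{p\in B_i}(G_{pq}-P^*_{pq}),\qquad \sigma(q)=\{i:W_{iq}>0\}.
\]
Evaluate \eqref{eq:gamma} at the configuration which places $B_i$ at $\mathbf a_i$
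and $q$ at $\mathbf c_{\sigma(q)}$. The logits of $P^0$ are $\pm\log3$, so
\[
\tbinom n2\Gamma_n\ge(\log3)\Big(\sum_{i,\ q\notin B}|W_{iq}|+W'\Big)-Cn^2e^{-\sqrt n}.
\]
Here $W'$ is the sum of $G_{pq}-P^*_{pq}$ over dyads with both ends in $B$ or both
outside it. That set of dyads is fixed, so $\E W'=0$.

Each edge has variance at least $3/16$. Thus $\E W_{iq}^2\ge3j/16$, while
$\E W_{iq}^4\le Cj^2$. H\"older's inequality gives
$\E|W_{iq}|\ge(\E W_{iq}^2)^{3/2}(\E W_{iq}^4)^{-1/2}\ge c\sqrt j$. Therefore, for
large $n$,
\[
\E\,\Gamma_n\ge ck\sqrt j/n-Ce^{-\sqrt n}\ge c'\sqrt{k/n}.
\]

\paragraph{Part (b).}
We bound the Bayes risk under the following prior. Place node $i$ at
$\mathbf a_i$ for $i\le k$, and place each other node at $\mathbf c_\sigma$ for an
independent, uniformly random $\sigma$. The $k(n-k)$ entries of $P^0$ between the
two groups are then independent and uniform on $\{1/4,3/4\}$.

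Suppose first that $G$ is drawn from $P^0$. Given $G$, each of these entries takes
its two values with probabilities $1/4$ and $3/4$, in some order. Its posterior
variance is $3/64$. So every estimator with values in $[0,1]$ satisfies
\[
\E\avg(\hat P_{pq}-P^0_{pq})^2\ge\frac3{64}\,k(n-k)\tbinom n2^{-1}\ge\frac{3k}{64n}.
\]
Replacing $P^0$ by the actual probabilities changes the law of $G$, given the
positions, by at most $n^2e^{-\sqrt n}$ in total variation. It changes the squared
loss, which is bounded by $1$, by at most $2e^{-\sqrt n}$. Pinsker's inequality now
gives a Bayes risk of at least $ck/n$ for the loss $D$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:memorize}}

For any configuration, put $\Delta_{pq}=|P_{pq}-\frac14-\frac12G_{pq}|$. The
probability assigned to the observed value of $G_{pq}$ is $3/4-\Delta_{pq}$, so
\[
\ell(x_{1:n})=\avg\log(3/4-\Delta_{pq})\le\log(3/4)-\avg\Delta_{pq}.
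\]
Apply Theorem~\ref{thm:universal}(a) with $m=n$ and $a_{pq}=n(1-2G_{pq})$. By
\eqref{eq:tails}, the resulting configuration has $\Delta_{pq}\le e^{1-n}$ on every
dyad. Thus $\sup\ell\ge\log(3/4)-1/n$ for large $n$, and every ML embedding has
$\avg\Delta_{pq}\le2/n$.

Pinsker's inequality then gives
\[
D(\MLE)\ge2\avg\big(\tfrac14+\tfrac12G_{pq}-P^*_{pq}\big)^2-8/n .
\]
The squares are independent and bounded, and each has mean at least
$\frac14\operatorname{Var}G_{pq}\ge3/64$. Since $3/32>1/11$, Hoeffding's inequality
completes the proof. \hfill$\Box$

\section{Conclusion}

The symmetry axiom of Shalizi and Asta can be weakened to two-point homogeneity,
but not to homogeneity. Their conclusion holds for all admissible links on
Euclidean $\R^6$, and fails for some of them after an arbitrarily small
homogeneous change of metric. A homogeneous manifold of fixed dimension can even
represent every graph. For such spaces, counting coordinates does not bound the
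complexity of a CLS model, and the scale of the link must also be taken into
account.

Two questions remain open. We do not know the least dimension in which a
homogeneous counterexample exists, and our examples say nothing about the
three-dimensional geometries. Also, for homogeneous manifolds of exponential
growth, Proposition~\ref{prop:upper} gives consistency only when $R_n=o(n)$, while
our counterexamples use radii at least exponential in $n$. We do not know whether
consistency can fail in between.

\appendix
\section{Two-point homogeneous spaces}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By the classification of \citet{Wang} and \citet{Tits}, $M$ is, up to scale, a
Euclidean space, a sphere, or a projective or hyperbolic space over the reals,
complex numbers, quaternions or octonions. In each case there are a map
$F:M\to\R^l$ and a quadratic polynomial $\Pi$ such that $\Pi(F(x),F(x'))$ is a
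strictly increasing function of $d=\dist(x,x')$. For Euclidean spaces and spheres,
the usual coordinates give $d^2$ and $-\cos d$. Points of the projective and
hyperbolic spaces are represented by rank-one idempotent matrices, whose trace
pairings are $\cos^2d$ and $\cosh^2d$ respectively. For these models, including
the octonionic ones, see \citet[\S19]{Mostow}.

Let $\mathcal H$ consist of the sets of dyads $\{pq:\dist(x_p,x_q)\le t\}$, over
all configurations and all real $t$. Membership of a dyad is decided by the sign
of a quadratic polynomial in $nl+1$ variables. If $\mathcal H$ shatters
$K\ge nl+1$ dyads, the sign-pattern bound gives $2^K\le(CK/(nl+1))^{nl+1}$. So
$\mathcal H$ has VC dimension $O(n)$.

Let $\xi_e$ be independent centered variables in $[-1,1]$, indexed by a set of
size $N$. For a class of subsets of VC dimension at most $v$, with $v\ge1$,
Dudley's entropy bound gives $\E\sup_H|\sum_{e\in H}\xi_e|\le C\sqrt{vN}$
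\citep[\S\S8.1, 8.3]{Vershynin}. Thus
\[
\E\sup_{H\in\mathcal H}\Big|\sum_{pq\in H}(G_{pq}-P^*_{pq})\Big|\le Cn^{3/2}.
\]

For any configuration, the logits $\lambda_{pq}=\logit P_{pq}$ satisfy
\[
\lambda_{pq}=-v_n+\int_{-v_n}^{v_n}\mathbf 1\{\lambda_{pq}>s\}\,ds .
\]
Since $w_n$ is non-increasing, each set $\{pq:\lambda_{pq}>s\}$ belongs to
$\mathcal H$, as does the set of all dyads. Substitution in \eqref{eq:gamma} gives
$\E\,\Gamma_n\le Cv_n/\sqrt n$. Finally, as in \citet{SA},
\[
D(\MLE)=\overline\ell(\truth)-\overline\ell(\MLE)
\le\ell(\truth)-\ell(\MLE)+2\Gamma_n\le1/n+2\Gamma_n . \qedhere
\]
\end{proof}

\end{document}
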